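# Escaping Saddle Points without Noise at a Nearly Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods find second-order stationary points at a cost polylogarithmic in the dimension $d$, provided that they draw a fresh random direction at every saddle point. Without this noise, randomly initialized gradient descent can need exponential time. We show that a random starting point is nevertheless enough for a nearly dimension-free rate. Our method is deterministic, stores a constant number of vectors, and moves only within the span of the gradients it has seen. Let the objective be bounded below, with Lipschitz gradient and Hessian. From a Gaussian or uniform start, the method returns with probability $1-\delta$ a point with gradient norm at most $\varepsilon$ and Hessian at least $-\alpha I$, using

$$\tilde O\big(\varepsilon^{-7/4}+\alpha^{-7/2}(\varepsilon^{-3/2}+\log(d/\delta))\big)$$

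gradient evaluations. For $\alpha\ge\varepsilon^{1/14}$ this is the $\tilde O(\varepsilon^{-7/4})$ rate of accelerated methods that use noise. The proof follows the total variation of the initial density along the orbits of the method.

## 1 Introduction

In many nonconvex learning problems, including matrix completion, phase retrieval and tensor decomposition, it suffices to find a stationary point without significant negative curvature. Gradient descent with added noise finds one in polynomial time (Ge et al., 2015), and its cost can be made polylogarithmic in the dimension (Jin et al., 2017). Accelerated methods need $\tilde O(\varepsilon^{-7/4})$ gradients or Hessian-vector products (Agarwal et al., 2017; Carmon et al., 2018; Jin et al., 2018). All of these methods draw new random vectors as they run. Some randomness is unavoidable, since a deterministic method can need $(d-1)/2$ queries to escape a single saddle (Dragomir et al., 2026, Proposition 9.2).

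The starting point is usually random already, and this suffices to avoid strict saddles asymptotically (Lee et al., 2016, 2019). Du et al. (2017) showed that gradient descent can still take exponential time. They concluded that perturbations are necessary for efficiency, and proposed developing their example into an oracle lower bound. This raises the question of whether any method that only follows gradients can get a nearly dimension-free rate from a random start.

We answer this question affirmatively, under the same smoothness assumptions that the perturbed methods use. We first derive an update that can wait at a saddle for $K$ steps while its inverse stays Lipschitz with a constant polynomial in $K$ (Section 3). We then show that such an update increases the total variation of a density by a factor independent of $d$, which gives the main theorem (Section 4). Finally, we work out the rates (Section 5). For a fixed curvature tolerance the rate is $\tilde O(\varepsilon^{-7/4})$. For a tolerance of order $\sqrt\varepsilon$ it is $\tilde O(\varepsilon^{-13/4}+\varepsilon^{-7/4}\log d)$.

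## 2 Background

### 2.1 Second-order stationary points

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Throughout, $f:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, bounded below, and satisfies

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le\rho|x-x'|.\tag{1}$$

For $\sqrt{\rho\varepsilon}\le\alpha\le L$, a point $x$ is *$(\varepsilon,\alpha)$-stationary* if $|\nabla f(x)|\le\varepsilon$ and $\nabla^2f(x)\succeq-\alpha I$. The choice $\alpha=\sqrt{\rho\varepsilon}$ is that of Nesterov and Polyak (2006). For a strict saddle function, $\alpha$ is a constant of the landscape. We count gradient evaluations and assume exact arithmetic.

Jin et al. (2017, 2018) show, by comparing two trajectories, that the points which stay near a saddle for $K$ steps form a set whose width is exponentially small in $K$. A fresh perturbation is unlikely to land in this set. Krylov solvers for trust-region problems use randomization for a similar reason: the gradient may be orthogonal to the direction of most negative curvature (Carmon and Duchi, 2020).

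### 2.2 Random initialization

A noisy method could store all its perturbations in advance, or read them from the digits of $x_0$. To exclude this we use the standard model of first-order optimization (Nesterov, 2004). A *linear-span method* places every query, and its output, in

$$x_0+\operatorname{span}\{\text{gradients evaluated so far}\}.$$

Gradient descent, momentum methods and conjugate gradients are of this type. Such a method never leaves a stationary starting point.

The general guarantees that we know of for these methods are asymptotic (Lee et al., 2019; O'Neill and Wright, 2019), or assume that the iterate reaches a saddle with a large enough unstable component (Dixit et al., 2023). Rates from a random start are known for particular statistical models (Chen et al., 2019). In the other direction, Du et al. (2017, Corollary 4.2) construct a function with $L$, $\rho$, $\sup|f|$ and $1/\varepsilon$ polynomial in $d$. Started uniformly in $[-1,1]^d$, gradient descent on this function visits no $(\varepsilon,\sqrt{\rho\varepsilon})$-stationary point in $e^{\Omega(d)}$ steps.

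We measure the regularity of the initial density $p$ by its total variation

$$\mathcal V(p)=\int|\nabla p|,$$

understood in the sense of functions of bounded variation. It is at most $\sqrt d/\sigma$ for $\mathcal N(\bar x,\sigma^2I)$. It equals $d/\sigma$ for the uniform density on a ball of radius $\sigma$ or a cube of side $2\sigma$.

## 3 Anchored round

### 3.1 Derivation of the update

On a quadratic function, $k$ gradient steps multiply an eigendirection of curvature $\lambda$ by $(1-\eta\lambda)^k$. While a small unstable coordinate grows, the stable coordinates shrink exponentially, and one of them may be the way out of the next saddle. Waiting times therefore compound. We look for an update whose multiplier grows exponentially under negative curvature and stays away from zero otherwise.

We fix an anchor $x$, run Nesterov's method on a regularized local model, and take a quarter of the resulting step. The parameters are $0<\mu\le L/4$ and an even integer $K$. Put

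$$\eta=\frac1{2L},\quad \gamma=\sqrt{\eta\mu},\quad \beta=\frac{1-\gamma}{1+\gamma},\quad \tau=K^{-3},\quad \Lambda=32\ln K,\quad R=\frac{\mu}{10\rho\Lambda}.$$

We always assume $\gamma K\ge100$. Since $\gamma^2\le1/8$, this gives

$$K\ge283,\qquad \rho R\le\frac{\mu}{1000},\qquad 10\eta\rho R=\frac{\gamma^2}{\Lambda}\le\frac1{1000}.\tag{2}$$

The gradient of the model at displacement $y$ is

$$G(x,y)=\nabla f(x)+\frac{\nabla f(x+\tau y)-\nabla f(x)}{\tau}+\mu y.$$

Starting from $h_{-1}=h_0=0$, we iterate

$$y_j=h_j+\beta(h_j-h_{j-1}),\qquad h_{j+1}=y_j-\eta G(x,y_j).\tag{3}$$

This defines $C^1$ functions $h_j(x)$ on all of $\mathbb R^d$.

> **Algorithm 1: Round$(x;\mu,K)$**
>
> 1. For $k=1,\dots,K$, compute $h_k$ by (3). At the first $k$ with $|h_k|>R$, **move** to $F_k(x)=x+h_k/4$ and end the round.
> 2. If there is no such $k$, **stall** and report $\hat x=x+\frac4{K^2}\sum_{j<K}\min(j,K-j)\,y_j$.

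A round uses at most $K$ gradients. Its ingredients are known. Stopping at a trust-region boundary goes back to Steihaug (1983), and Li and Lin (2023) restart an accelerated method according to the distance it has moved. Xu et al. (2018) and Allen-Zhu and Li (2018) extract negative curvature from gradient differences, starting from a random vector. Here the iteration starts from zero.

To analyze it, fix a symmetric matrix $H$ with $\|H\|\le L$, put $A=I-\eta(H+\mu I)$, and consider

$$v_{j+1}=A\big((1+\beta)v_j-\beta v_{j-1}\big)+c_j,\qquad v_{-1}=v_0=0.\tag{4}$$

The solution is $v_j=\sum_{i<j}Q_{j-1-i}c_i$, where $Q_{-1}=0$, $Q_0=I$ and $Q_{l+1}=A((1+\beta)Q_l-\beta Q_{l-1})$. Define

$$S_k=\sum_{l=0}^{k-1}Q_l,\qquad P_k=I-\frac\eta4HS_k.$$

These are polynomials in $H$, and we write $Q_l(\lambda)$, $S_k(\lambda)$, $P_k(\lambda)$ for their scalar values. If $f(x)=\frac12x^\top Hx$, then $F_k(x)=P_kx$, so $P_k$ is the multiplier of a round.

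**Proposition 1** (Linear recursion). *Let $1\le k\le K$.*

1. *$S_k\succeq0$, $P_k\succeq\frac12I$ and $P_k\succeq\frac{\gamma^2}8S_k$.*
2. *$\sum_{l<k}\|P_k^{-1}Q_l\|\le\Lambda/\gamma^2$.*
3. *Every solution of (4) satisfies $\max_{j\le k}|v_j|\le|v_k|+2K^2\max_{j<k}|c_j|$.*
4. *If $\lambda=\lambda_{\min}(H)\le-3\mu$, then $\|Q_l\|=Q_l(\lambda)\ge e^{\gamma l/3}$ and $Q_l(\lambda)Q_m(\lambda)\le(l+1)Q_{l+m}(\lambda)$ for all $l,m\ge0$.*

*Proof.* See Appendix A.1.

These bounds imply that either outcome of a round is useful.

**Proposition 2** (Progress). *A move decreases $f$ by at least $\mu R^2/100$. After a stall, $|\hat x-x|\le3R$ and $|\nabla f(\hat x)|\le5\mu R$.*

*Proof.* See Appendix A.2.

### 3.2 Inverting a round

For a general objective the derivative of $F_k$ can be exponentially large. We will bound the derivative of its inverse. The partial derivatives of $G$ are

$$\partial_xG=\nabla^2f(x)+\frac{\nabla^2f(x+\tau y)-\nabla^2f(x)}\tau,\qquad \partial_yG=\nabla^2f(x+\tau y)+\mu I.$$

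Hence, for any reference point $\bar x$ and $H=\nabla^2f(\bar x)$,

$$\|\partial_xG-H\|\le\rho\big(|x-\bar x|+|y|\big),\qquad \|\partial_yG-H-\mu I\|\le\rho\big(|x-\bar x|+\tau|y|\big).\tag{5}$$

Suppose that the anchor changes by $u$ and the iterates $h_j$ change by $v_j$. The first error in (5) multiplies only $u$. The second multiplies the possibly much larger $v_j$, but at $\bar x=x$ it carries the small factor $\tau$.

Accordingly, we call $(u,v_1,\dots,v_k)$ a *perturbation with defect $\xi\ge0$* if the $v_j$ solve (4) with

$$c_j=-\eta Hu+b_j,\qquad |b_j|\le\frac{\gamma^2}\Lambda\Big(|u|+2\tau\max_{i\le j}|v_i|\Big)+\xi\qquad(0\le j<k).\tag{6}$$

The corresponding change in the output of the round is

$$w=u+\frac{v_k}4=P_ku+\frac14\sum_{i<k}Q_{k-1-i}b_i.\tag{7}$$

After multiplication by $P_k^{-1}$, Proposition 1 controls the last sum. This needs no gap in the spectrum of $H$.

**Proposition 3** (Stability). *For $k\le K$, every perturbation with defect $\xi$ satisfies*

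$$\max\{|u|,|v_1|,\dots,|v_k|\}\le K^5\max\{|u+v_k/4|,\ \xi\}.$$

*Proof.* See Appendix A.3.

So the end point of a round determines its whole trajectory, with polynomial sensitivity. We use this on the open sets

$$\Omega_k=\{x:\ |h_j(x)|<2R\text{ for all }j<k\}.$$

The set $\Omega_k$ contains every anchor whose round moves at step $k$. A map on an open set is *locally $c$-Lipschitz* if it is $c$-Lipschitz on every ball in that set.

**Theorem 1** (Regular branches). *For $1\le k\le K$, the map $F_k$ is a $C^1$ diffeomorphism of $\Omega_k$ onto an open set. Let $\Psi_k$ be its inverse and $J_k=|\det DF_k|$. Then $\Psi_k$ and $h_j\circ\Psi_k$, $j\le k$, are locally $K^5$-Lipschitz, and $\ln J_k\circ\Psi_k$ is locally $(K^{14}d/R)$-Lipschitz.*

*Proof.* See Appendix A.4.

### 3.3 Stalling at a saddle

A round overlooks negative curvature when its anchor lies in the closed set

$$\mathcal B=\Big\{x:\ \max_{j\le K}|h_j(x)|\le R,\quad\lambda_{\min}(\nabla^2f(x))\le-3\mu\Big\}.$$

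An adaptation of the two-trajectory argument of Jin et al. (2017, 2018) shows that this set is thin.

**Proposition 4** (Width of the stalling set). *Let $\bar x\in\mathcal B$, and let $\omega$ be an eigenvector for the smallest eigenvalue of $\nabla^2f(\bar x)$. If $x,x'\in\mathcal B$ lie within $\tau R$ of $\bar x$ and $x'-x$ is parallel to $\omega$, then*

$$|x'-x|\le\tfrac12K^2Re^{-\gamma K/3}.$$

*Proof.* See Appendix A.5.

## 4 Transporting the initial density

It remains to show that the anchors do not concentrate on $\mathcal B$. A simple example shows why volume estimates are too weak for this. The map $x\mapsto x/2$ multiplies the maximum of a density by $2^d$. Tracking that maximum through $N$ rounds would force a budget $K$ proportional to $Nd$. The same map only doubles the total variation, and total variation is enough to control the mass of a thin set.

We therefore prove an inequality of the kind that Lasota and Yorke (1973) introduced for piecewise expanding maps. Fix $0<r\le R$. Call $q$ a *test density* if it is nonnegative, Lipschitz and compactly supported, and put

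$$\|q\|_r=\int|\nabla q|+\frac dr\int q.$$

The exit time of a round is a discontinuous function of the anchor, so we replace its level sets by Lipschitz majorants. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[3/2,\infty)$, and be linear in between. Put $\chi_k(x)=\chi(\max_{j<k}|h_j(x)|/R)$ and

$$\mathcal Tq=\sum_{k=1}^K\mathbf 1_{F_k(\Omega_k)}\Big(\frac{\chi_k\,q}{J_k}\Big)\circ\Psi_k.\tag{8}$$

The $k$-th term is the density of the image of $\chi_kq\,dx$ under $F_k$, and $\chi_k=1$ wherever the round moves at step $k$. Consequently, if a measure on anchors is dominated by $q\,dx$, then the image of the part that moves is dominated by $\mathcal Tq\,dx$.

**Theorem 2** (Transport of variation). *If $q$ is a test density, then so is $\mathcal Tq$, and*

$$\|\mathcal Tq\|_r\le2K^{15}\|q\|_r,\qquad \int_{\mathcal B}q\le K^5Re^{-\gamma K/3}\,\|q\|_r.$$

*Proof.* See Appendix A.6.

Neither factor depends on $d$. Over $N$ rounds we lose $K^{O(N)}$ and gain $e^{-\gamma K/3}$, so it suffices to take $\gamma K$ of order $N\log K$.

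### 4.1 Complete algorithm

The algorithm uses short rounds to reduce the gradient and long rounds to look for negative curvature. Subscripts $1$ and $2$ mark their parameters. Set

$$\mu_1=\sqrt{\rho\varepsilon}/4,\qquad\mu_2=\alpha/4,$$

and let $K_1$ be the smallest even integer with $\gamma_1K_1\ge100$. Given a bound $\Delta>0$ on the initial gap, put

$$N_i=\Big\lfloor\frac{100\Delta}{\mu_iR_i^2}\Big\rfloor,\qquad N=N_1+N_2,\qquad\bar K=\max(K_1,K_2).$$

We call an even integer $K_2\ge2$ *admissible* if

$$\gamma_2K_2\ge100(N+1)\ln\bar K.\tag{9}$$

The right side is $O(\ln^3K_2)$, so every sufficiently large even integer is admissible. The condition does not involve $d$.

> **Algorithm 2: Anchored descent**
>
> Set $x\gets x_0$.
>
> 1. Run Round$(x;\mu_1,K_1)$. If it moves, update $x$ and repeat step 1. Otherwise keep its report $\hat x$.
> 2. Run Round$(x;\mu_2,K_2)$. If it moves, update $x$ and go to step 1. Otherwise return the point $\hat x$ kept in step 1.

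This is a deterministic linear-span method that stores a constant number of vectors.

**Theorem 3** (Escape from a random start). *Let $f$ satisfy (1), and let $K_2$ be admissible. There is a Borel set $W\subset\mathbb R^d$ with the following properties.*

1. *If $f(x_0)-\inf f\le\Delta$, then Algorithm 2 stops after at most $(N+1)K_1+(N_2+1)K_2$ gradient evaluations. If also $x_0\notin W$, its output is $(\varepsilon,\alpha)$-stationary.*
2. *Every probability density $p$ of bounded variation satisfies*

$$\int_Wp\le\Big(d+\frac\alpha\rho\,\mathcal V(p)\Big)e^{-\gamma_2K_2/6}.$$

*Proof.* See Appendix A.7.

## 5 Resulting rates

For $\delta\in(0,1)$ and an initial density $p$, define

$$n_1=1+\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}},\qquad n_2=1+\frac{\Delta\rho^2}{\alpha^3},\qquad\kappa_1=\frac L{\sqrt{\rho\varepsilon}},\qquad\kappa_2=\frac L\alpha,$$

$$\iota=\ln\frac{d+\alpha\mathcal V(p)/\rho}\delta,\qquad \ell=\ln\big(e\kappa_1(n_1+\iota)\big).$$

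**Corollary 1** (Gradient complexity). *Let $x_0\sim p$. For a suitable $K_2$, with probability at least $1-\delta-\mathbb P(f(x_0)-\inf f>\Delta)$, Algorithm 2 returns an $(\varepsilon,\alpha)$-stationary point after*

$$O\Big(\ell^2\big[n_1\sqrt{\kappa_1}+n_2\sqrt{\kappa_2}\,(n_1\ell^3+\iota)\big]\Big)$$

*gradient evaluations. The implied constant is absolute.*

*Proof.* We have $\gamma_i=(8\kappa_i)^{-1/2}$, $K_1=O(\sqrt{\kappa_1})$, $N_i=O(n_i\ln^2\bar K)$, $n_2\le n_1$ and $\kappa_2\le\kappa_1$. Let $K_2$ be the smallest even integer above $C\sqrt{\kappa_2}(n_1\ell^3+\iota)$, where $C\ge2$. Then $\ln\bar K=O(\ell\ln C)$, so the right side of (9) is $O(n_1\ell^3\ln^3C)$. For a large absolute constant $C$, both (9) and $\gamma_2K_2\ge6\iota$ hold. Apply Theorem 3. ∎

For fixed $L$, $\rho$, $\Delta$ and a fixed initialization scale $\sigma$, this is the bound in the abstract. Two cases are:

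| Curvature tolerance | Gradient evaluations |
|---|---|
| $\alpha\ge\varepsilon^{1/14}$, including every fixed $\alpha$ as $\varepsilon\to0$ | $\tilde O(\varepsilon^{-7/4}+\varepsilon^{-1/4}\log(d/\delta))$ |
| $\alpha=\sqrt{\rho\varepsilon}$ | $\tilde O(\varepsilon^{-13/4}+\varepsilon^{-7/4}\log(d/\delta))$ |

In the first case the exponent $7/4$ is the one that Carmon et al. (2017) and Li and Lin (2023) obtain deterministically for a small gradient alone. The scale $\sigma$ enters only through $\log(1/\sigma)$, so a very small random shift of an adversarial starting point suffices. On the functions of Du et al. (2017), with their initialization, the cost is polynomial in $d$. Their lower bound therefore does not extend to linear-span methods.

The dimension can also be removed from the budget altogether, which gives a quantitative form of almost-sure saddle avoidance.

**Corollary 2** (Almost every start). *Fix $f$, $\Delta$ and $\alpha$. Run Algorithm 2 with $\varepsilon=2^{-m}$ and the smallest admissible $K_2$. For Lebesgue-almost every $x_0$ with $f(x_0)-\inf f\le\Delta$, the output is $(\varepsilon,\alpha)$-stationary for all sufficiently large $m$. The cost is $\tilde O(\varepsilon^{-7/4})$, with no dependence on $d$.*

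*Proof.* The cost follows from the preceding proof with $\iota=0$. By (9), $\gamma_2K_2\ge N_1+1\ge c\,2^{3m/2}$ for some $c>0$ independent of $m$. Hence the standard Gaussian measures of the sets $W$ are summable in $m$, and the Borel–Cantelli lemma applies. ∎

## 6 Conclusion

A method that only combines gradients can escape saddle points at a nearly dimension-free rate, with no randomness beyond its starting point. Two questions remain. For $\alpha=\sqrt{\rho\varepsilon}$, our bound exceeds that of the perturbed accelerated methods by an additive term $\tilde O(\varepsilon^{-13/4})$, and we do not know whether every linear-span method must pay such a term. The analysis also resolves exponentially small distances, so it does not cover fixed-precision arithmetic.

## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.
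- Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.
- Y. Carmon, J. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.
- Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- R. Dixit, M. Gürbüzbalaban, W. Bajwa. Accelerated gradient methods for nonconvex optimization: Escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030, 2023.
- R.-A. Dragomir, X. Jiang, B. Sun, N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
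- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
- A. Lasota, J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 1973.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
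- H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- M. O'Neill, S. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.*, 2019.
- T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.*, 1983.
- Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. *NeurIPS*, 2018.

## A Proofs

We use two elementary estimates. First, let $M=\max_{j<k}|h_j|$. Then

$$|y_j|\le3M\quad(j<k),\qquad\text{and}\qquad|h_k|\le6M\quad\text{if }k\ge2.\tag{10}$$

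For the second bound, write $h_k=y_{k-1}-\eta\big(G(x,y_{k-1})-G(x,0)\big)+h_1$ and use $\eta(L+\mu)\le5/8$. Second, by (1),

$$\big|G(x,y)-\nabla f(x)-(\nabla^2f(x)+\mu I)y\big|\le\tfrac12\tau\rho|y|^2.\tag{11}$$

### A.1 Linear recursion

Fix an eigenvalue $\lambda$ of $H$, and put $t=\eta(\lambda+\mu)$ and $a=1-t\ge3/8$. Then

$$Q_l(\lambda)=\sum_{i=0}^lz_1^iz_2^{l-i},$$

where $z_1,z_2$ are the roots of $\pi(z)=z^2-a(1+\beta)z+a\beta$. The discriminant is $-4a\eta\lambda/(1+\gamma)^2$, and $\pi(1)=t$. There are three cases.

- If $\lambda\ge0$, both roots have modulus $\sqrt{a\beta}\le1-\gamma$.
- If $-\mu<\lambda<0$, then $0<z_2<z_1<1$, because $\pi(1)>0$ and $z_1z_2<1$.
- If $\lambda\le-\mu$, then $0<z_2\le1\le z_1$.

In the scalar computations below we omit the argument $\lambda$.

**Part 1.** If $\lambda<0$, then every $Q_l$ is positive, so $S_k>0$ and $P_k\ge1$.

If $t>0$, the sequence $\psi_j=1-tS_j$ satisfies $\psi_{-1}=\psi_0=1$ and $\psi_{j+1}=a(\psi_j+\beta(\psi_j-\psi_{j-1}))$. Put $E_j=t\psi_j^2+a(\psi_j-\psi_{j-1})^2$. Expanding gives

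$$E_{j+1}=a\big[t\psi_j^2+a\beta^2(\psi_j-\psi_{j-1})^2\big]\le E_j.$$

Since $E_0=t$, we get $|\psi_k|\le1$, that is, $0\le tS_k\le2$. For $\lambda\ge0$ this gives $S_k\ge0$ and $P_k\ge1/2$.

Finally, if $\lambda\ge-\mu/2$, then $\gamma^2S_k\le2tS_k\le4\le8P_k$. If $\lambda\le-\mu/2$, then $P_k\ge\eta|\lambda|S_k/4\ge\gamma^2S_k/8$.

**Part 2.** If $\lambda\ge0$, then $|Q_l|/P_k\le2(l+1)(1-\gamma)^l$. If $\lambda<0$, then $Q_l/P_k\le8\gamma^{-2}Q_l/S_k$, and we use $Q_l=z_1^l\sum_{i\le l}(z_2/z_1)^i$.

When $z_1\ge1$, the sequence $Q_l$ is nondecreasing, so $S_k\ge(k-l)Q_l$. When $z_1\le1$, the sequence $Q_l/(l+1)$ is nonincreasing, so $S_k\ge\sum_{i\le l}\frac{i+1}{l+1}Q_l=\frac{l+2}2Q_l$. Therefore

$$\|P_k^{-1}Q_l\|\le2(l+1)(1-\gamma)^l+\frac8{\gamma^2}\Big(\frac1{k-l}+\frac2{l+2}\Big).$$

The sum over $l<k$ is at most $(26+24\ln K)/\gamma^2\le\Lambda/\gamma^2$.

**Part 3.** Let $M_1,M_2$ be the complex normal matrices that act on the eigenspaces of $H$ as multiplication by $z_1,z_2$. Then $\|M_2\|\le1$. The vectors $\phi_j=v_{j+1}-M_1v_j$ satisfy $\phi_{-1}=0$ and $\phi_j=M_2\phi_{j-1}+c_j$. Hence $|\phi_j|\le K\max_{i<k}|c_i|$ for $j<k$.

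On the sum of the eigenspaces with $|z_1|\le1$, solve $v_{j+1}=M_1v_j+\phi_j$ forward from $v_0=0$. This component of $v_j$ has norm at most $K^2\max|c_i|$. On the orthogonal complement, solve backward from $v_k$. That component has norm at most $|v_k|+K^2\max|c_i|$.

**Part 4.** With $U_l$ the Chebyshev polynomial of the second kind,

$$Q_l=(a\beta)^{l/2}\,U_l\Big(\sqrt{a/(1-\gamma^2)}\Big).$$

We have $|U_l(s')|\le U_l(s)$ whenever $0\le s'\le s$ and $s\ge1$. Since $a$ is largest at $\lambda=\lambda_{\min}(H)$, it follows that $\|Q_l\|=Q_l(\lambda)$.

At this eigenvalue $a\ge1+2\gamma^2$. Using $1+\beta\ge2-2\gamma$, we get

$$\pi(1+\gamma/2)\le(1+\gamma/2)^2-(1+\gamma-\gamma^2)-2\gamma^2<0.$$

So $z_1>1+\gamma/2\ge e^{\gamma/3}$. The remaining claims follow from $z_1^l\le Q_l\le(l+1)z_1^l$ and $Q_{m+1}\ge z_1Q_m$. ∎

### A.2 Progress

Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$.

**A move with $k=1$.** This is a gradient step of size $\eta/4$. It decreases $f$ by at least $\eta|g|^2/5=|h_1|^2/(5\eta)\ge\mu R^2$.

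**A move with $k\ge2$.** Here $|g|\le R/\eta=2LR$, and $R<|h_k|\le6R$ by (10). By (11), the $h_j$ solve (4) with $c_j=-\eta g+b_j$, where

$$|b_j|\le\tfrac92\eta\tau\rho R^2\le\tau\gamma^2R/\Lambda.$$

Put $\zeta=P_k^{-1}\sum_{i<k}Q_{k-1-i}b_i$. Proposition 1(2) gives $|\zeta|\le\tau R$. Since $h_k=-\eta S_kg+P_k\zeta$,

$$h_k-\zeta=-\eta S_k\tilde g,\qquad\text{where }\tilde g=g+H\zeta/4.$$

Let $m(s)=g^\top s+\frac12s^\top Hs$, so that $\tilde g=\nabla m(\zeta/4)$. By Proposition 1(1),

$$m(h_k/4)-m(\zeta/4)=-\frac\eta8\,\tilde g^\top S_k(I+P_k)\tilde g\le-\frac\mu{64}|h_k-\zeta|^2\le-0.015\,\mu R^2.$$

Also $m(\zeta/4)\le\tau LR^2\le\mu R^2/1000$, because $L=\mu/(2\gamma^2)$. The Taylor remainder of $f$ at displacement $h_k/4$ is at most $\rho(3R/2)^3/6\le\mu R^2/1000$. Adding the three bounds gives a decrease of at least $\mu R^2/100$.

**A stall.** The weights $\theta_j=4\min(j,K-j)/K^2$ sum to one. So $\bar y=\sum_j\theta_jy_j=\hat x-x$ has norm at most $3R$. By (3),

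$$\eta G(x,y_j)=-(h_{j+1}-2h_j+h_{j-1})-(1-\beta)(h_j-h_{j-1}).$$

Summation by parts gives

$$\sum_j\theta_j(h_{j+1}-2h_j+h_{j-1})=\frac4{K^2}(h_K-2h_{K/2}),\qquad\Big|\sum_j\theta_j(h_j-h_{j-1})\Big|\le\frac{4R}K.$$

Since $1-\beta\le2\gamma$ and $\gamma K\ge100$,

$$\Big|\sum_j\theta_jG(x,y_j)\Big|\le\frac R\eta\Big(\frac{12}{K^2}+\frac{8\gamma}K\Big)\le\mu R.$$

By (11), $|g+H\bar y|\le4\mu R+\frac92\rho R^2$. Hence $|\nabla f(\hat x)|\le4\mu R+9\rho R^2\le5\mu R$. ∎

### A.3 Stability

Let $V=\max_{j\le k}|v_j|$ and $b=\max_{j<k}|b_j|$, so that $b\le\frac{\gamma^2}\Lambda(|u|+2\tau V)+\xi$. Multiply (7) by $P_k^{-1}$ and use parts 1 and 2 of Proposition 1. Since $\Lambda/(4\gamma^2)\le K^3/1000$,

$$|u|\le2|w|+\frac{\Lambda}{4\gamma^2}b\le2|w|+\frac14|u|+\frac\tau2V+\frac{K^3}{1000}\xi.\tag{12}$$

Next, $|v_k|\le4|w|+4|u|$ and $|c_j|\le|u|/2+b$. Proposition 1(3) gives

$$V\le4|w|+(4+K^2)|u|+2K^2b.$$

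By (2), $2K^2b\le K^2|u|/500+V/(250K)+2K^2\xi$. Therefore

$$V\le5|w|+2K^2|u|+3K^2\xi.\tag{13}$$

Insert (13) into (12). The total coefficient of $|u|$ on the right is $1/4+1/K$, and we obtain $|u|\le3|w|+K^3\xi/100$. Then (13) gives $V\le7K^2|w|+K^5\xi/20$. Both bounds are at most $K^5\max(|w|,\xi)$. ∎

### A.4 Regular branches

**Injectivity.** The map $F_1=\mathrm{id}-\frac\eta4\nabla f$ is injective because $\eta L/4<1$. Let $k\ge2$, and suppose that $x,x'\in\Omega_k$ have the same image. By (10), $u=x'-x$ satisfies $|u|\le6R$, and the two runs have $|y_j|,|y_j'|\le6R$ for $j<k$.

Put $v_j=h_j(x')-h_j(x)$ and $H=\nabla^2f(x)$. Integrating (5) along segments, with $\bar x=x$, gives

$$\begin{aligned}
|G(x',y_j')-G(x,y_j')-Hu|&\le9\rho R\,|u|,\\
|G(x,y_j')-G(x,y_j)-(H+\mu I)(y_j'-y_j)|&\le6\tau\rho R\,|y_j'-y_j|.
\end{aligned}\tag{14}$$

We have $|y_j'-y_j|\le3\max_{i\le j}|v_i|$ and $\eta\rho R=\gamma^2/(10\Lambda)$. So $(u,v_1,\dots,v_k)$ is a perturbation with defect zero. Since $u+v_k/4=0$, Proposition 3 gives $u=0$.

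**The inverse.** Equip $(\mathbb R^d)^{k+1}$ with the maximum of the Euclidean norms of its blocks. Treat $Z=(x,h_1,\dots,h_k)$ as independent variables, let $y_j=h_j+\beta(h_j-h_{j-1})$, and define

$$\mathcal F(Z)=\Big(x+h_k/4,\ \big(h_{j+1}-y_j+\eta G(x,y_j)\big)_{j=0}^{k-1}\Big).$$

The trajectory $Z(x)=(x,h_1(x),\dots,h_k(x))$ satisfies $\mathcal F(Z(x))=(F_k(x),0)$. For $x\in\Omega_k$, write $X(x)=D\mathcal F(Z(x))$.

Suppose that $X(x)(u,v_1,\dots,v_k)=(w,\xi_0,\dots,\xi_{k-1})$. By (5), with $\bar x=x$ and $|y_j|\le6R$, the vector $(u,v_1,\dots,v_k)$ is a perturbation with defect $\max_j|\xi_j|$. Proposition 3 shows that $X(x)$ is invertible and

$$\|X(x)^{-1}\|\le K^5$$

in the induced operator norm.

Differentiating $\mathcal F(Z(x))=(F_k(x),0)$ gives $DZ=X^{-1}(DF_k,0)$. The first block of $DZ$ is the identity, so $DF_k$ is invertible, and $\|DZ\,(DF_k)^{-1}\|\le K^5$. By injectivity and the inverse function theorem, $F_k$ is a diffeomorphism onto an open set. The map $Z\circ\Psi_k$ is locally $K^5$-Lipschitz, which is the claim for $\Psi_k$ and $h_j\circ\Psi_k$.

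**The Jacobian.** The derivative of the last $k$ blocks of $\mathcal F$ with respect to $(h_1,\dots,h_k)$ is block lower triangular with identity diagonal. Its Schur complement in $X(x)$ is $DF_k(x)$. Hence $J_k(x)=|\det X(x)|$.

If $Z$ changes by at most $s$, then $x$ changes by at most $s$ and $x+\tau y_j$ by at most $2s$. So $\partial_xG$ changes by at most $3\rho s/\tau$, and $\partial_yG$ by at most $2\rho s$. The Lipschitz constant of $D\mathcal F$ is therefore at most $\eta\rho(3K^3+6)\le K^3/(2R)$.

In dimension $n$, every induced operator norm satisfies $|\det Y|\le\|Y\|^n$. Apply this to $Y=X(x)^{-1}X(x')$ with $n=(k+1)d\le2Kd$:

$$\ln\frac{J_k(x')}{J_k(x)}\le2Kd\cdot K^5\,\|X(x')-X(x)\|\le\frac{K^9d}R\,\|Z(x')-Z(x)\|.$$

Exchanging $x$ and $x'$ bounds the absolute value. Composing with $\Psi_k$ gives the constant $K^{14}d/R$. ∎

### A.5 Width of the stalling set

Let $H=\nabla^2f(\bar x)$, $\lambda=\lambda_{\min}(H)$, $u=x'-x$ and $v_j=h_j(x')-h_j(x)$. Both runs have $|y_j|\le3R$, and the segment $[x,x']$ lies within $\tau R$ of $\bar x$. So (5) again gives (14), and $(u,v_1,\dots,v_K)$ is a perturbation with defect zero.

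Put $s_j=S_j(\lambda)$ and $\nu=\eta|\lambda||u|\ge3\gamma^2|u|$. Since $Hu=\lambda u$,

$$v_j=\eta|\lambda|s_ju+\sum_{i<j}Q_{j-1-i}b_i.$$

We show by induction that the last sum has norm at most $\nu s_j/2$. This is trivial for $j=0$. If it holds for all $i<j$, then $|v_i|\le\frac32\nu s_i$ for these $i$. The $s_i$ increase, so (6) gives $|b_i|\le\nu(\frac14+\tau s_i)$. By Proposition 1(4),

$$Q_{j-1-i}(\lambda)\,s_i\le K\sum_{m<i}Q_{j-1-i+m}(\lambda)\le Ks_j.$$

Therefore

$$\Big|\sum_{i<j}Q_{j-1-i}b_i\Big|\le\nu\Big(\frac14+\tau K^2\Big)s_j\le\frac12\nu s_j,$$

which completes the induction.

Both runs stall, so

$$2R\ge|v_K|\ge\tfrac12\nu s_K\ge\tfrac32\gamma^2e^{\gamma(K-1)/3}|u|.$$

It follows that $|u|\le2\gamma^{-2}Re^{-\gamma K/3}\le\frac12K^2Re^{-\gamma K/3}$. ∎

### A.6 Transport of variation

**Growth of the norm.** Let $q_k$ be the $k$-th term of (8). The support of $\chi_kq$ is a compact subset of $\Omega_k$, so the support of $q_k$ is a compact subset of the open set $F_k(\Omega_k)$. By Theorem 1, $q_k$ is locally Lipschitz. Hence it is a test density.

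The function $\chi_k\circ\Psi_k$ is locally $(2K^5/R)$-Lipschitz. By the product rule and Theorem 1, almost everywhere on $F_k(\Omega_k)$,

$$|\nabla q_k|\le\bigg[\frac1{J_k}\Big(K^5|\nabla q|+\frac{2K^5+K^{14}d}R\,q\Big)\bigg]\circ\Psi_k.$$

Integrate and change variables, which cancels $J_k$. Since $\int q_k\le\int q$ and $r\le R$,

$$\|q_k\|_r\le K^5\int|\nabla q|+(K^{14}+2K^5+1)\frac dr\int q\le2K^{14}\|q\|_r.$$

Summing over $k$ proves the first inequality.

**Mass of the stalling set.** Put $s=\tau R/2$ and $t_0=\frac12K^2Re^{-\gamma K/3}$. Let $\varphi$ be the probability density proportional to $(1-|x|/s)_+$, and write $\varphi_c=\varphi(\cdot-c)$. Then

$$\int|\nabla\varphi|=\frac{d+1}s\le\frac{4dK^3}R.$$

Suppose that the ball $B(c,s)$ meets $\mathcal B$. Choose $\bar x$ in the intersection and $\omega$ as in Proposition 4. Every line parallel to $\omega$ meets $\mathcal B\cap B(c,s)$ in a set of diameter at most $t_0$. On almost every such line, the maximum of $\varphi_cq$ is at most half the integral of $|\nabla(\varphi_cq)|$ along the line. By Fubini's theorem,

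$$\int_{\mathcal B}\varphi_cq\le\frac{t_0}2\int\big(\varphi_c|\nabla q|+q|\nabla\varphi_c|\big).$$

This inequality does not involve $\omega$, and it holds trivially when the ball misses $\mathcal B$. Integrating over $c\in\mathbb R^d$ gives

$$\int_{\mathcal B}q\le\frac{t_0}2\Big(\int|\nabla q|+\frac{4dK^3}R\int q\Big)\le2K^3t_0\|q\|_r=K^5Re^{-\gamma K/3}\|q\|_r.\qquad∎$$

### A.7 Escape from a random start

Let $\mathcal B_2$ be the stalling set of the long round. Let $W$ be the set of starting points from which Algorithm 2 stops after at most $N$ moves with its anchor in $\mathcal B_2$. It is Borel, because the maps $h_j$ are continuous and there are finitely many sequences of exit times.

**Part 1.** By Proposition 2, the algorithm makes at most $N_1$ short moves and $N_2$ long moves. It therefore runs at most $N+1$ short rounds and $N_2+1$ long rounds, which gives the cost.

Let $x$ be the last anchor. Its short round stalled, so

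$$|\nabla f(\hat x)|\le5\mu_1R_1\le\mu_1^2/\rho\le\varepsilon.$$

Its long round stalled too. If $x_0\notin W$, then $\lambda_{\min}(\nabla^2f(x))>-3\mu_2$, and

$$\lambda_{\min}(\nabla^2f(\hat x))\ge-3\mu_2-3\rho R_1\ge-3\mu_2-\mu_1\ge-\alpha.$$

**Part 2.** Let $r=\min(R_1,R_2)$, and let $\mathcal S$ be the sum of the operators (8) for the two kinds of round. By Theorem 2,

$$\|\mathcal Sq\|_r\le4\bar K^{15}\|q\|_r\le\bar K^{16}\|q\|_r.$$

Give the starting point the measure $q\,dx$, where $q$ is a test density. Restrict this measure to the runs that make at least $n$ moves, and take its image under the map to the anchor after $n$ moves. By induction and the observation after (8), this image is dominated by $\mathcal S^nq\,dx$. Hence

$$\int_Wq\le\sum_{n=0}^N\int_{\mathcal B_2}\mathcal S^nq\le2\bar K^{16N+5}e^{-\gamma_2K_2/3}\,R_2\|q\|_r.$$

We have $R_2\le\alpha/\rho$ and $R_2/R_1\le\gamma_1^{-2}\ln K_1\le\bar K^3$. Therefore

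$$\int_Wq\le\bar K^{16(N+1)}e^{-\gamma_2K_2/3}\Big(d\int q+\frac\alpha\rho\int|\nabla q|\Big).$$

By (9), the factor in front of the parenthesis is at most $e^{-\gamma_2K_2/6}$.

Finally, let $p$ be a probability density of bounded variation. Mollifying $p$ and multiplying by slowly varying cutoffs gives test densities $q_m\to p$ in $L^1$ with $\limsup_m\int|\nabla q_m|\le\mathcal V(p)$. The set $W$ does not depend on the density, so the bound passes to the limit. ∎
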